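# Disturbance Limits for Held Torques: When Squeezing Harder Weakens a Sampled-Data Grasp

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-function grasp controllers guard against slip with a margin on the contact forces, and a larger margin means a harder squeeze. This paper determines how far that mechanism can be pushed for a rigid, undamped hand whose torques are unlimited but held over a sampling period $T$.

The first contribution concerns force-closure grasps in which every admissible squeeze is exponentially unstable under constant torque. If the grasp may move only a short distance in each period, the largest disturbance that any controller can withstand for a fixed number of periods is of order $T^{-2}$. With torques of size at least $F$, it decays exponentially in $T\sqrt F$, and the upper and lower exponents agree as the permitted distance tends to zero. In contrast, one stable, nonresonant squeeze strictly inside the constraints makes the tolerable disturbance unbounded over such horizons.

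The second contribution is an explicit limit for a planar disc twisted between Cartesian fingers, on an infinite horizon and with no restriction on the motion per period. The limit holds for every controller and every friction coefficient $\mu$. As $\mu\to0$, it is attained up to a factor $1-O(\mu)$ by a linear feedback at a finite optimal grip force.

## I. Introduction

A robotic hand resists a disturbance through friction, and the available friction grows with the normal force. In a static analysis, a force-closure grasp can therefore resist any load if the motors are strong enough. A digital hand, however, holds its torques constant between samples. While they are held, the object moves, the contact normals turn, and the squeeze itself can accelerate that motion.

Shaw Cortez, Oetomo, Manzie, and Choong [1] developed control barrier functions for sampled-data mechanical systems and used them to prevent slip, joint over-extension, and rolling off the fingertips on a finite horizon. Building on [2], they absorb force errors with a margin $\varepsilon$ in the friction constraint. Their Lemma 1 admits every sufficiently large $\varepsilon$, assuming a bounded force error and a friction coefficient that already accounts for sampling. They also suggest that slippery objects can be handled at the price of more control effort. Later work reduced the conservatism of sampled-data barrier conditions [3], [4]. These results are sufficient conditions, and they leave open which disturbances no choice of margin or controller can handle.

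The destabilizing effect of internal force is well known. It appears as a geometric term in the grasp stiffness [5], and it depends on the contact curvatures [6]. A recent small-signal analysis includes it for a gripper under continuous proportional-derivative control [7]. In human grasping, feedback delays matter when compressing an unstable object [8], and a pressing finger can buckle faster than reflexes act [9]. That last observation is the closest physical precedent for this paper.

On the control side, the effect of the sampling period on a disturbed linear inverted pendulum was computed for linear feedback in [10]. Conditions that exclude every robust controller were derived in [11] for linear systems with bounded inputs. In both works the growth rate belongs to the plant. In a grasp it is selected by the controller, through the same unbounded input that supplies the friction. To the author's knowledge, the resulting trade-off has not been bounded over all controllers.

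The first contribution of this paper is such a bound for the nonlinear model of [1], rolling included. Suppose that every admissible squeeze is exponentially unstable, and let $\lambda_*$ be the least growth rate at unit torque. Suppose also that the grasp moves little within a period, as the velocity barriers of [1] ensure for small $T$. On a fixed number of periods, the best tolerable disturbance with torques of size at least $F$ then behaves like $T^{-2}e^{-\lambda_*T\sqrt F}$, up to constants and an error in the exponent that vanishes with the permitted motion (Theorem 1). In particular, the margin of [1] has an upper limit as well as a lower one. The instability is responsible for this: a suitable stable squeeze removes the limit (Theorem 2).

The second contribution is a sharp constant for a planar disc held by Cartesian fingers and disturbed by a torque (Theorem 3). For small $\mu$, the static friction law $\theta\le\mu F$ is replaced by

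$$
\theta\le\frac{\mu F}{1+2\rho\big(\cosh (T\sqrt{F/M\ell})-1\big)} .
$$

Here $\theta$ bounds the disturbance, $F$ is the grip force, $M$ and $\ell$ are an effective mass and radius, and $\rho$ is the object's share of $M$. For every $\mu$, no controller exceeds the maximum of the right-hand side over $F$.

### Notation

Vector norms are Euclidean. The letters $c,C$ denote positive constants that may change between lines. Disturbances are piecewise continuous and right-continuous, and "bounded by $\theta$" means $\|d(t)\|\le\theta$ for all $t$. A *controller* selects the input $u_k$ held on $[kT,(k+1)T)$. It may use the exact model and the entire past, but not the present or future disturbance.

## II. Disturbance Limits for Sampled-Data Mechanical Systems

Consider the system

$$
\dot z=X(z)v,\qquad \dot v=B(z)u+E(z)d+\Gamma(z)[v,v], \tag{1}
$$

with $z\in\mathbb R^p$, $v\in\mathbb R^r$, $u\in\mathbb R^m$, and smooth coefficients. The matrix $X$ has full column rank and $B$ has full row rank. The first $m$ components of $d$ enter in the same way as $u$. The kinetic energy is $\frac12\|v\|^2$, and the quadratic term satisfies $v^T\Gamma[v,v]=0$. Nonholonomic systems have $r<p$.

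For any $\nu>0$, system (1) is unchanged by the substitution

$$
(t,v,u,d)\mapsto\big(t\sqrt\nu,\ v/\sqrt\nu,\ u/\nu,\ d/\nu\big), \tag{2}
$$

which is called *rescaling by $\nu$*. A torque of size $F$ held for time $T$ thus acts like a unit torque held for time $L=T\sqrt F$.

A pair $(z,u)$ is an *equilibrium* if $B(z)u=0$. Define

$$
K(z,u)=D_z\big(B(z)u\big)X(z),\qquad \lambda(z,u)=\max\{\operatorname{Re}s:\ s^2\in\operatorname{spec}K(z,u)\}.
$$

The linearization of (1) at an equilibrium has state and input matrices

$$
A=\begin{bmatrix}0&X\\ D_z(Bu)&0\end{bmatrix},\qquad \bar B=\begin{bmatrix}0\\ B\end{bmatrix}.
$$

The nonzero eigenvalues of $A$ are the square roots of the nonzero eigenvalues of $K$. Hence $\lambda(z,u)\ge0$ is the largest real part of an eigenvalue of $A$. It depends continuously on $(z,u)$.

### A. Bounds for Every Held Input

**Lemma 1.** *For a compact set $W$ there are $b_1,C>0$ with the following property. Let $L\ge1$, $\|u\|\le1$, $\|d\|\le1$, and $b\le b_1$. If $z(t)\in W$ and $\|z(t)-z(0)\|\le b$ on $[0,L)$, then $\|v(t)\|\le C\sqrt b$ on $[0,L)$.*

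*Proof.* The energy identity shows that $V=\sup\|v\|$ is finite, and (1) gives $\|\ddot z\|\le C(1+V^2)$. Let $b<1/4$ and $h=\sqrt{b/(1+V^2)}$. Every $t$ is an endpoint of a subinterval of $[0,L)$ of length $h$. Taylor's formula on that subinterval gives

$$
\|\dot z(t)\|\le 2b/h+Ch(1+V^2)\le C\sqrt{b(1+V^2)} .
$$

Since $X$ has full column rank, $V^2\le Cb(1+V^2)$. The claim follows for small $b$. ∎

The next lemma applies a Chetaev function [12] to the difference of two motions. Working with a difference makes the estimate independent of the initial state, which a controller could have prepared in advance.

**Lemma 2.** *Let $(z_*,u_*)$ be an equilibrium and $0<\lambda<\lambda(z_*,u_*)$. There are a ball $\mathscr U$ around $(z_*,0,u_*)$ and a constant $C$ with the following property. Suppose that $L>1$ and that, for some initial state and constant input, $(z,v,u)\in\mathscr U$ on $[0,L)$ under every disturbance bounded by $\sigma$. Then $\sigma\le Ce^{-\lambda L}$.*

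*Proof.* Choose $\lambda_1\in(\lambda,\lambda(z_*,u_*))$ different from the real part of every eigenvalue of $A$. Solving Lyapunov equations on the stable and antistable blocks of $A-\lambda_1I$ gives a symmetric $Q$ with

$$
A^TQ+QA-2\lambda_1Q\succ0. \tag{3}
$$

Let $\zeta$ be an eigenvector of $A$ whose eigenvalue has real part above $\lambda_1$. By (3), $\zeta^*Q\zeta>0$. Thus the real or imaginary part of $\zeta$ is a vector $y_1\in\operatorname{range}A$ with $y_1^TQy_1>0$.

Since $B$ is onto, the reachable subspace of $(A,\bar B)$ contains $\operatorname{range}X\times\mathbb R^r$, which contains $\operatorname{range}A$. After scaling $y_1$, there is therefore a continuous $\delta$ with $\|\delta\|\le1$ that steers $\dot y=Ay+\bar B\delta$ from $0$ to $y_1$ in unit time. Set $\delta=0$ for $t\ge1$.

Let $y$ be the difference between the motion with input disturbance $\sigma\delta$ and the undisturbed motion. Both start at the given state and use the given input. By the mean value formula,

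$$
\dot y=A(t)y+\sigma\bar B(t)\delta,\qquad y(0)=0,
$$

where $A(t)$ and $\bar B(t)$ are uniformly close to $A$ and $\bar B$ if $\mathscr U$ is small. Choose $\mathscr U$ so that (3) holds for $A(t)$, and so that $y(1)/\sigma$ is close enough to $y_1$ to give $y(1)^TQy(1)\ge c\sigma^2$. Then

$$
y(t)^TQy(t)\ge c\sigma^2e^{2\lambda_1(t-1)},\qquad 1\le t<L.
$$

The left-hand side is bounded because both motions remain in $\mathscr U$. ∎

### B. Controllers for Long Holding Times

The next lemma shows that the growth within one period need not be compounded over several periods. Its proof uses the Lyapunov–Perron method, with the held input as the free parameter.

**Lemma 3.** *Let $(z_*,u_*)$ be an equilibrium, $\lambda>\lambda(z_*,u_*)$, and $N\ge1$. For every large period $L$ there is a sampled state feedback with the following property. From the state $(z_*,0)$, under every disturbance bounded by $e^{-\lambda L}$, the triple $(z,v,u)$ stays within $o(1)$ of $(z_*,0,u_*)$ on $[0,NL]$ as $L\to\infty$.*

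*Proof.* Put $y=(z-z_*,v)$ and $\tilde u=u-u_*$. Without disturbance,

$$
\dot y=Ay+\bar B\tilde u+R(y,\tilde u),
$$

where $R$ and its first derivative vanish at the origin.

Let $\Pi$ be the spectral projector of $A$ for the eigenvalues with positive real part. The reflection $S=\operatorname{diag}(I,-I)$ anticommutes with $A$, so it maps the unstable subspace to the stable one. For $y\in\operatorname{range}\Pi$, it follows that $\Pi(y-Sy)=y$. Moreover, $y-Sy\in\operatorname{range}\bar B$. Hence $\Pi\bar B$ maps onto $\operatorname{range}\Pi$.

First replace $R$ by a given continuous function $g(t)$ on $[0,L]$. With $A^{-1}$ taken on $\operatorname{range}\Pi$, the variable $\xi=\Pi y+A^{-1}\Pi\bar B\tilde u$ obeys $\dot\xi=A\xi+\Pi g$. Given $y(0)=y_0$, use a fixed right inverse of $\Pi\bar B$ to select the constant $\tilde u$ for which

$$
\xi(t)=-\int_t^Le^{A(t-s)}\Pi g(s)\,ds .
$$

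This imposes one linear condition, on $\xi(0)$. The integral is bounded by $C\|g\|_\infty$, and $e^{At}(I-\Pi)$ grows at most polynomially. The linear map $(y_0,g)\mapsto(y,\tilde u)$ therefore satisfies

$$
\|y\|_\infty+\|\tilde u\|\le P\,(\|y_0\|+\|g\|_\infty),\qquad P=C(1+L)^{p+r}.
$$

Now substitute $g=R(y,\tilde u)$. On the ball of radius $2P\|y_0\|$, the Lipschitz constant of $R$ is at most $CP\|y_0\|$. If $P^2\|y_0\|$ is sufficiently small, the resulting map is a contraction of that ball. Its fixed point gives a held input for which the undisturbed motion satisfies $\|y\|_\infty+\|\tilde u\|\le2P\|y_0\|$. Apply this input at each sample.

Fix $\lambda_1\in(\lambda(z_*,u_*),\lambda)$ and an inner product in which $\langle y,Ay\rangle<\lambda_1\langle y,y\rangle$ for $y\ne0$. This inequality persists for nearby Jacobians. As long as the motions remain near the equilibrium, the disturbance therefore changes the state by at most $Ce^{-(\lambda-\lambda_1)L}$ during one period. The deviation during the $k$th period is at most $a_k$, where

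$$
a_0=0,\qquad a_k=2Pa_{k-1}+Ce^{-(\lambda-\lambda_1)L}.
$$

For fixed $N$, the numbers $a_1,\dots,a_N$ are exponentially small in $L$. By induction, all the smallness conditions used above hold for large $L$. ∎

**Definition 1.** An equilibrium is *strongly stable* if one of the following holds.

1. The eigenvalues of $K$ are $-\omega_1^2,\dots,-\omega_r^2$, where the $\omega_j>0$ are distinct and $\omega_j\ne\omega_k+\omega_l$ for all $j,k,l$.
2. The system is holonomic ($p=r$), $Bu=X^T\nabla_z(u^Tq)$ for a smooth map $q(z)$, and $K$ is negative definite.

**Lemma 4.** *Let $(z_*,u_*)$ be strongly stable and fix $\bar\sigma>0$. With $u\equiv u_*$ and any disturbance bounded by $\sigma=\bar\sigma/L^2$, the motion from $(z_*,0)$ stays within $O(1/L)$ of that state on $[0,L]$ as $L\to\infty$.*

*Proof.* In the second case, $H=\frac12\|v\|^2-u_*^T(q(z)-q(z_*))$ is locally comparable to $\|z-z_*\|^2+\|v\|^2$. It satisfies $\dot H\le C\sigma\sqrt H$, so $\sqrt H\le C\sigma L$.

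In the first case, one step of the classical normal form construction [13] is used. Put $a=B(z)u_*$ and $y=(a,v)$. Then

$$
\dot y=\mathcal A(z)y+\begin{bmatrix}0\\ \Gamma[v,v]+Ed\end{bmatrix},\qquad \mathcal A(z)=\begin{bmatrix}0&K(z,u_*)\\ I&0\end{bmatrix}.
$$

Near $z_*$, the eigenvalues $\pm i\omega_j(z)$ of $\mathcal A(z)$ remain simple, imaginary, and nonresonant. Let $\Pi_j(z)$ be the $2r$ spectral projectors. The form $H_2=\sum_j\|\Pi_j(z)y\|^2$ is positive definite and is conserved by the linear flow with $z$ frozen. Hence

$$
\dot H_2=G_3(z,y)+O(\sigma\|y\|),
$$

where $G_3$ is a cubic form in $y$.

On cubic forms, the operator $H\mapsto D_yH\,\mathcal Ay$ has the eigenvalues $i(\pm\omega_j\pm\omega_k\pm\omega_l)$, none of which is zero. There is thus a cubic form $H_3$, smooth in $z$, that this operator maps to $-G_3$. Locally, $H=H_2+H_3$ is comparable to $\|y\|^2$, and

$$
\dot H\le C(\|y\|^4+\sigma\|y\|),\qquad \frac{d}{dt}\big(z-XK^{-1}a\big)=O(\|y\|^2).
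$$

As long as $z$ is near $z_*$ and $\|y\|^3\le\sigma$, these relations give $\|y\|\le C\bar\sigma/L$ and $\|z-z_*\|\le C(\bar\sigma+\bar\sigma^2)/L$. For large $L$, both provisional conditions then hold strictly, so they persist until time $L$. ∎

## III. Grasp Strength under Held Torques

### A. Hand-Object System

The model is that of [1] (see also [14]):

$$
M_h\ddot q+C_h\dot q=-J_h^Tf_c+u+\tau_e,\qquad M_o\ddot x_o+C_o\dot x_o=Gf_c+w_e,\qquad J_h\dot q=G^T\dot x_o .
$$

Here $q$ contains the joint angles, $x_o$ is the object pose, $J_h$ is the hand Jacobian, and $G$ is the grasp map. The disturbance is $d=(\tau_e,w_e)$. Let $f$ be the contact force $f_c$ expressed in the contact frames. No slip requires $f\in\mathscr F$, the product of the closed friction cones with coefficient $\mu$.

Let $z$ be coordinates on the configurations in which all $n$ fingertips touch the object. Let $W$ be the set allowed by the joint limits and the fingertip boundaries. For point fingertips and for planar grasps the constraint is holonomic, and $z$ then parameterizes one of its leaves.

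**Assumption 1.** The set $W$ is compact and is the closure of its interior. Near $W$ the model is smooth and admits one coordinate chart and one frame of admissible velocities. The matrices $J_h$ and $G$ have full row rank. At every $z\in W$, some force in the interior of the friction cones satisfies $Gf_c=0$.

In a frame that is orthonormal for the kinetic energy, the model takes the form (1) with $\dot q=B^Tv$. The matrix $B$ is onto, since $\dot q=0$ forces $\dot x_o=0$. Differentiating the velocity constraint gives

$$
f=\Phi(z)u+\Psi(z)d+\Xi(z)[v,v]. \tag{4}
$$

Up to the change to contact frames,

$$
\Phi=(J_hM_h^{-1}J_h^T+G^TM_o^{-1}G)^{-1}J_hM_h^{-1}.
$$

This matrix is onto and is a block of $\Psi$. Rescaling by $\nu$ divides $f$ by $\nu$, so it preserves the friction constraint.

A *squeeze* is an equilibrium $(z,u)$ with $z\in W$, $u\ne0$, and $\Phi(z)u\in\mathscr F$. Equivalently, $u=J_h^Tf_c$ for a nonzero internal force in the friction cones. It is *strict* if $z$ and $\Phi(z)u$ are interior points of $W$ and $\mathscr F$. The squeezes with $\|u\|=1$ form a nonempty compact set $\mathscr S$. Define

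$$
\lambda_*=\min_{(z,u)\in\mathscr S}\lambda(z,u).
$$

### B. Problem Formulation

**Definition 2.** Fix a *travel bound* $b>0$. The *strength* $\Theta_N(F,T)$ is the supremum of all $\theta$ for which there are an initial state and a controller with $\|u_k\|\ge F$ such that

$$
z(t)\in W,\qquad f(t)\in\mathscr F,\qquad \|z(t)-z(kT)\|\le b
$$

for $t\in[kT,(k+1)T)$, $0\le k<N$, and every disturbance bounded by $\theta$.

No upper limit is placed on the torque. In particular, $\Theta_N(0,T)$ is the best performance of any controller. The travel bound follows from a speed limit if $T$ is small, or from a small workspace for any $T$.

**Problem 1.** Determine how $\Theta_N(F,T)$ depends on $F$ and $T$.

### C. Matching Bounds

**Theorem 1.** *Suppose that Assumption 1 holds and $0<\lambda^-<\lambda_*<\lambda^+$. There are $b_0,C>0$, and for each $b\le b_0$ and $N\ge1$ a constant $c>0$, such that*

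$$
\frac{c}{T^2}\,e^{-\lambda^+T\sqrt F}\ \le\ \Theta_N(F,T)\ \le\ \frac{C}{T^2}\,e^{-\lambda^-T\sqrt F} \tag{5}
$$

*for all $T>0$ and $F\ge0$. If the friction coefficient is lowered to $\mu'\le\min\{\mu,1/2\}$, then also*

$$
\Theta_N(0,T)\le C\mu'\log^2(1/\mu')\,T^{-2}. \tag{6}
$$

*Proof.* Rescaling gives $\Theta_N(F,T)=T^{-2}\Theta_N(FT^2,1)$, so let $T=1$. For the upper bounds, suppose that a controller tolerates $\theta$ with a friction coefficient $\mu'\le\mu$. Let $u$ be its first input and put $U=\|u\|\ge F$. Only the first period is used.

*Friction bound.* Rescaling by $\max\{1,U,\theta\}$ and applying Lemma 1 gives $\|v(0)\|^2\le Cb(1+U+\theta)$ in the original units. By (4), the undisturbed initial force has norm at most $C(U+b(1+U+\theta))$. Since $\Psi$ is onto, $d(0)$ can change one tangential force component by $\pm c\theta$ and leave all other components unchanged. Both resulting forces must lie in the friction cones. Hence

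$$
c\theta\le C\mu'\big(U+b(1+U+\theta)\big).
$$

For small $b$, uniformly in $\mu'\le\mu$, this yields

$$
\theta\le C\mu'(1+U). \tag{7}
$$

*Instability bound.* If $U\le4$, (7) already gives $\theta\le Ce^{-\lambda^-\sqrt U}$. Otherwise, rescale by $U$. The input now has unit norm and the period is $L=\sqrt U>2$. Put $\sigma=\min\{\theta/U,1\}$, and note that $\theta\le CU\sigma$ by (7).

By Lemma 1, every motion with a disturbance bounded by $\sigma$ has $\|v\|\le C\sqrt b$. Integrating (1) over $[0,1]$ along the undisturbed motion, and using (4), gives

$$
\|B(z(0))u\|\le C\sqrt b,\qquad \operatorname{dist}\big(\Phi(z(0))u,\mathscr F\big)\le Cb .
$$

By compactness, the distance from $(z(0),u)$ to $\mathscr S$ tends to zero with $b$, uniformly over the cases under consideration.

Fix $\lambda\in(\lambda^-,\lambda_*)$. Cover $\{(z,0,u):(z,u)\in\mathscr S\}$ by finitely many of the balls of Lemma 2. By the Lebesgue number lemma, if $b$ is small, all the motions just described stay in a single one of these balls. Thus $\sigma\le Ce^{-\lambda L}$, and

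$$
\theta\le CUe^{-\lambda\sqrt U}\le Ce^{-\lambda^-\sqrt U}. \tag{8}
$$

This proves the upper bound in (5). To obtain (6), use (7) when $\lambda^-\sqrt U\le\log(1/\mu')$, and (8) otherwise.

*Lower bound.* Strict squeezes are dense in $\mathscr S$. To see this, add to the torque a small multiple of one that produces an interior internal force. Then move $z$ into the interior of $W$, project the torque onto $\ker B(z)$, and normalize. The projection is continuous because $B$ has constant rank.

There are therefore a strict $(z_*,u_*)\in\mathscr S$, a number $\lambda>\lambda(z_*,u_*)$, and $\eta>1$ such that $\eta\lambda<\lambda^+$. Rescale by $\eta^2F$ and apply Lemma 3 with $L=\eta\sqrt F$. For large $F$, the configuration and force remain arbitrarily close to $z_*$ and $\Phi(z_*)u_*$, so all three constraints hold.

In the original units, the torques have norm $(1+o(1))\eta^2F\ge F$. The tolerated disturbance is

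$$
\eta^2Fe^{-\eta\lambda\sqrt F}\ge e^{-\lambda^+\sqrt F}.
$$

Smaller values of $F$ are covered by decreasing $c$, since $\Theta_N$ is nonincreasing in $F$. ∎

Theorem 1 limits the force margin of [1]. That margin requires each friction-pyramid inequality to hold with slack $\varepsilon$ for a model contact force, which is affine in $u_k$ with coefficients that are bounded on bounded sets of states.

**Corollary 1.** *Suppose that Assumption 1 holds and $\lambda_*>0$. Fix a bound on the joint speeds. There are $T_0,C>0$ such that the following holds for $T\le T_0$. If the controller of [1] maintains the grasp constraints and the speed bound for one period under every disturbance bounded by $\theta>0$, then*

$$
\theta T^2\le C\qquad\text{and}\qquad \varepsilon\le C\Big(1+T^{-2}\log^2\big(2+\tfrac1{\theta T^2}\big)\Big).
$$

*The constants do not depend on the actuator limits.*

*Proof.* Since $\dot q=B^Tv$, the speed bound limits the travel to $CT\le b_0$. The margin constraint implies $\varepsilon\le C(1+\|u_0\|)$. Apply (5) with $N=1$ and $F=\|u_0\|$. ∎

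**Remark 1.** The guarantees of [1] are conditional on feasibility and on bounds for the force error and the inter-sample effects. Corollary 1 shows that, for these grasps, those hypotheses cannot hold uniformly as $\varepsilon\to\infty$. Similarly, (6) shows that for a given disturbance and period, additional torque cannot compensate for arbitrarily low friction.

The travel bound alone does not make the strength finite.

**Theorem 2.** *Suppose that Assumption 1 holds and some strict squeeze is strongly stable. Then $\Theta_N(F,T)=\infty$ for all $b,T>0$, $F\ge0$, and $N\ge1$.*

*Proof.* Fix $\theta$, start at rest at the squeeze $(z_*,u_*)$, and apply the constant torque $\nu u_*$. After rescaling by $\nu$, the horizon is $L=NT\sqrt\nu$ and the disturbance bound is $\theta N^2T^2/L^2$. By Lemma 4 and (4), the rescaled state and force converge uniformly to their equilibrium values as $\nu\to\infty$. All constraints therefore hold for large $\nu$. ∎

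### D. Grasps of Each Type

In the holonomic case, $K=X^T\nabla_z^2(u^Tq)X$ at a squeeze. This matrix is symmetric, so $\lambda(z,u)>0$ exactly when $u^Tq$ has a positive second derivative along some admissible motion.

**Example 1 (every squeeze is unstable).** Let three-joint revolute fingers with point tips hold a ball of radius $a$, under Assumption 1. Write $p_i$ for the position of tip $i$, $q_i(p_i)$ for its local inverse kinematics, and $J_i$ for its Jacobian. Choose a length $\ell_h$ such that

$$
\|J_iD^2q_i[y,y]\|\le\|y\|^2/\ell_h\qquad\text{on }W\text{, for all }y .
$$

Then $\lambda_*>0$ whenever $a\sqrt{1+\mu^2}<\ell_h$.

Indeed, at a squeeze $u_i=J_i^Tf_{c_i}$, so

$$
\frac{d^2}{dt^2}u^Tq=\sum_if_{c_i}^T\big(\ddot p_i+J_iD^2q_i[\dot p_i,\dot p_i]\big).
$$

Rotate the ball at unit speed about each of three orthogonal axes through its center. Let $r_i$ point from the center to $p_i$. Summed over the three rotations, $\ddot p_i$ gives $-2r_i$ and $\|\dot p_i\|^2$ gives $2a^2$. The friction cone gives $-f_{c_i}^Tr_i\ge a\|f_{c_i}\|/\sqrt{1+\mu^2}$. The three second derivatives therefore add up to at least

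$$
2a\Big(\frac1{\sqrt{1+\mu^2}}-\frac a{\ell_h}\Big)\sum_i\|f_{c_i}\|>0 .
$$

The conclusion persists for rolling spherical tips of sufficiently small radius $R$, on workspaces sufficiently close to $W$. In the coordinates $(q,x_o)$, the contact normals point along the lines joining the tip centers to the center of the ball. The normals, $J_h$, $G$, and $K$ are thus smooth in $(q,x_o,R)$, including at $R=0$. A sequence of unit squeezes with $R\to0$ and $\lambda\to0$ would accumulate at a point-tip squeeze with $\lambda=0$, which was just excluded.

**Example 2 (a strongly stable squeeze).** Hold a planar disc of radius $a$ at $n\ge2$ equally spaced points. Each finger has two links of length $l$ and a peg as its tip. Its base lies beneath the disc, on the radius through its contact, at distance $\varrho_0<\min\{a,2l\}$ from that contact.

Unit inward forces load only the elbows. Up to a constant, $u^Tq=\sum_i\phi(\varrho_i)$, where $\varrho_i$ is the distance from base to tip and

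$$
\phi(\varrho)=\sqrt{4l^2-\varrho_0^2}\,\arccos(\varrho/2l),\qquad \phi'(\varrho_0)=-1,\qquad \phi''(\varrho_0)<0 .
$$

Let $n_i,t_i$ be the contact normals and tangents, and note that $\sum_it_i=0$. For a constant center velocity $w$ and rotation rate $\Omega$, the second derivative of $u^Tq$ is

$$
-na\Big(\frac a{\varrho_0}-1\Big)\Omega^2-\frac1{\varrho_0}\sum_i(t_i^Tw)^2+\phi''(\varrho_0)\sum_i(n_i^Tw)^2 .
$$

This form is negative definite, so Theorem 2 applies on a small workspace around this configuration.

## IV. Results for a Disc

### A. The Optimal Grip Force

Consider a planar disc of radius $a$ and moment of inertia $I_o$, with its center of mass at its center. It is held at $n\ge2$ equally spaced contacts by circular fingertips of radius $R\ge0$. Each tip has mass $m_f>0$, translates without rotating, and is driven by an arbitrary held force. A torque $a\,d(t)$ disturbs the disc, where $|d|\le\theta$. Put

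$$
\ell=a+R,\qquad M=I_o/a^2+nm_f,\qquad \rho=I_o/(a^2M)\in(0,1).
$$

Let $\beta$ be the angle through which the contacts have rolled on the tips. The task is to prevent slip and keep $|\beta|\le\bar\beta$ for all $t\ge0$, where $\bar\beta>0$ is fixed. No travel bound is imposed.

As shown in the Appendix, the held forces act on $\beta$ through a *grip* $F\ge0$ and an angle $\psi$. With $e=\beta-\psi$, and with $f_t,f_n$ the sums of the tangential and normal contact forces,

$$
M\ell\ddot\beta=F\sin e+d,\qquad f_t=\rho F\sin e-(1-\rho)d,\qquad f_n=F\cos e-(1-\rho)M\ell\dot\beta^2. \tag{9}
$$

No slip requires $|f_t|\le\mu f_n$. This condition is also sufficient for symmetric inputs applied from rest. Define

$$
g(\omega)=1+2\rho(\cosh\omega-1),\qquad \kappa(\rho)=\max_{\omega>0}\frac{\omega^2}{g(\omega)},
$$

and let $\omega_*$ be a maximizer.

**Theorem 3.** *For the disc grasp above, the following statements hold.*

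*(i) For every $\mu>0$, a controller that performs the task from some initial state, under all disturbances bounded by $\theta$, must have*

$$
\theta\le\kappa(\rho)\,\frac{\mu M\ell}{T^2}.
$$

*(ii) Fix $F>0$ and all parameters other than $\mu$. As $\mu\to0$, the supremum of the disturbance bounds that can be tolerated with constant grip $F$ is*

$$
(1+O(\mu))\,\frac{\mu F}{g\big(T\sqrt{F/M\ell}\big)} .
$$

*A linear feedback for $\psi$, started at rest at $\beta=0$, achieves this estimate. In particular, the grip $F_*=\omega_*^2M\ell/T^2$ attains (i) up to a factor $1-O(\mu)$.*

*Proof.* Choose units in which $M\ell=T=1$.

*Confinement.* Suppose that a controller succeeds with $\theta>0$. Follow the run with $d\equiv\theta$, and consider any one period, shifted to $[0,1)$. The input held there must be safe for every continuation of the disturbance. Since $d$ can jump to either extreme at any time, (9) gives

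$$
\rho F|\sin e|+(1-\rho)\theta\le\mu F\cos e
$$

along every such continuation. Hence $F>0$ and, after choosing $\psi$ modulo $2\pi$, $|e|\le\gamma<\pi/2$, where

$$
\rho F\sin\gamma+(1-\rho)\theta=\mu F\cos\gamma,\qquad \tan\gamma\le\mu/\rho. \tag{10}
$$

Put $\omega^2=F\cos\gamma$.

*Acceleration at the end of a period.* Let $e_\pm$ be the continuations with $d=\pm\theta$ throughout the period. Their difference $D=e_+-e_-$ starts with zero value and zero velocity. It satisfies $\ddot D=k(t)D+2\theta$ with $k(t)\ge\omega^2$. Therefore

$$
D(1)\ge2\theta(\cosh\omega-1)/\omega^2\ge\theta\omega^2/12. \tag{11}
$$

Since $D(1)<\pi$, every period has

$$
F\le\bar F:=\frac{12\pi}{\theta}\sqrt{1+\mu^2/\rho^2}. \tag{12}
$$

Also, $F\sin e_+(1)\ge F\sin e_-(1)+\omega^2D(1)$. By (10) and (11),

$$
\ddot e_+(1)\ge\theta(2\cosh\omega-1)-F\sin\gamma=\frac{g(\omega)}{\rho}\Big(\theta-\frac{\mu\omega^2}{g(\omega)}\Big). \tag{13}
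$$

*Drift.* Suppose that $\theta-\mu\omega^2/g(\omega)\ge\Delta>0$ in every period. Then (13) gives $\ddot e_+(1)\ge\Delta$. Within a period, the velocity $v=\dot e_+=\dot\beta$ solves

$$
\ddot v=(F\cos e_+)\,v,\qquad 0<F\cos e_+\le\bar F .
$$

Put $H=\cosh\sqrt{\bar F}$. Solving this linear equation backward gives $v(0)=\alpha_1v(1)-\alpha_2\dot v(1)$, with $1\le\alpha_1\le H$ and $\alpha_2\ge1$. The sampled velocities thus obey

$$
v_{k+1}\ge(v_k+\Delta)/\alpha_1 .
$$

While $v_k+\Delta\le0$, they increase by at least $\Delta$ per period. They consequently become positive, and from the next sample on they are at least $\Delta/H$.

At an interior minimum $t_0$ of $v$ in a later period, $\dot v(t_0)=0$. Then $v(1)/v(t_0)\in[1,H]$. It follows that eventually $\dot\beta\ge\Delta/H^2$ at all times, which contradicts $|\beta|\le\bar\beta$.

If $\theta>\kappa(\rho)\mu$, this argument applies with $\Delta=\theta-\kappa(\rho)\mu$, which proves (i). If $F$ is constant, then $\omega$ is the same in every period, so $\theta\le\mu\omega^2/g(\omega)$. By (10), $\omega^2=(1+O(\mu^2))F$, which proves the upper estimate in (ii).

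*Feedback.* Now put $\omega=\sqrt F$, and first consider the linear equation $\ddot e=\omega^2e+\tilde d$ with $|\tilde d|\le\bar\theta$. Let

$$
h=\frac{\tanh(\omega/2)}{\omega},\qquad s=\frac{\bar\theta\sinh\omega}{\omega},\qquad 0<\alpha\le1 .
$$

At sample $k$, set

$$
y_k=-\frac{\alpha}{2h}(\beta_k+hv_k),\qquad \psi_k=\beta_k-\frac{y_k-v_k\cosh\omega}{\omega\sinh\omega}. \tag{14}
$$

Variation of constants over the period gives

$$
v_{k+1}=y_k+I_1,\qquad e(1)=\frac{y_k\cosh\omega-v_k}{\omega\sinh\omega}+I_2,\qquad \beta_{k+1}-\beta_k=h(y_k+v_k)+I_2,
$$

where $|I_1|\le s$ and $|I_2|\le hs=\bar\theta(\cosh\omega-1)/\omega^2$. Hence $|y_{k+1}-(1-\alpha)y_k|\le\alpha s$. Starting from $\beta_0=v_0=0$, induction yields

$$
|y_k|\le s,\qquad |v_k|\le2s,\qquad |v_k-y_k|\le(1+2\alpha)s .
$$

Substituting these bounds shows that $|e(0)|$ and $|e(1)|$ are both at most

$$
\bar e=\frac{\bar\theta}{\omega^2}\big(2\cosh\omega-1+2\alpha\cosh\omega\big).
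$$

The function $|e|$ is strictly convex wherever it exceeds $\bar\theta/\omega^2$. Thus $|e|\le\bar e$ throughout the period. Moreover,

$$
|\beta|\le2hs/\alpha+2hs+2\bar e,\qquad |\dot\beta|\le2s+\omega^2\bar e+\bar\theta .
$$

Take $\alpha=C_1\mu$ and $\bar\theta=(1-C_2\mu)\mu\omega^2/g(\omega)$. Choose $C_1$ so that $2hs/\alpha\le\bar\beta/2$. For small $\mu$, this gives $|\beta|\le\bar\beta$, while $\bar e$ and $\dot\beta$ are $O(\mu)$.

To return to (9), put

$$
\theta=\bar\theta-\omega^2\bar e^3/6=\bar\theta-O(\mu^3).
$$

In the nonlinear term $\omega^2(\sin e-e)$, temporarily clamp $e$ to $[-\bar e,\bar e]$. The sum of this term and $d$ is bounded by $\bar\theta$, so the linear estimates apply. They show that the clamp is never active, and hence they hold for (9). Finally,

$$
|f_t|\le\bar\theta\big(g(\omega)+2\rho\alpha\cosh\omega\big),\qquad f_n\ge\omega^2-O(\mu^2).
$$

For sufficiently large $C_2$ and small $\mu$, these bounds imply $|f_t|\le\mu f_n$. ∎

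**Remark 2.** The derivation of (12) uses only the friction constraint. Thus, for any $\theta>0$, a sufficiently large grip allows a disturbance bounded by $\theta$ to cause slip within one period, from any state, even if rolling is unrestricted.

### B. Size of the Limit

For $\rho=1/2$, $g(\omega)=\cosh\omega$ and the maximizer solves $\omega_*\tanh\omega_*=2$. This gives $\omega_*\approx2.065$ and $\kappa\approx1.064$. In the low-friction limit, the best grasp resists about one quarter of the static estimate $\mu F_*$. Quadrupling the grip from $F_*$ roughly halves the strength.

The table evaluates the formulas for $M=0.1$ kg, $\ell=0.05$ m, and $\rho=1/2$.

| Period $T$ | Grip $F_*$ | Limit on $\theta$ |
|---|---|---|
| 3 ms | 2370 N | $591\mu$ N |
| 10 ms | 213 N | $53\mu$ N |
| 30 ms | 24 N | $5.9\mu$ N |

At the 3 ms period used in [1], the motors of a small hand would saturate long before this limit is reached. At 30 ms, the optimal grip lies in the range of ordinary grasping forces.

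## V. Conclusion

Holding the torque between samples can limit the strength of a grasp even when the motors are unlimited. For grasps whose squeezes are all unstable, matching bounds were proved on finite horizons under a small travel bound. A strongly stable strict squeeze was shown to remove the limit on such horizons. For a planar disc, the infinite-horizon limit and the optimal grip were found with a constant that is sharp as the friction tends to zero.

The results concern rigid, undamped hands. Passive joint stiffness or a faster inner loop changes the model. Grasps with $\lambda_*=0$ but no strongly stable strict squeeze are not decided here, and neither is the necessity of the logarithmic factor in (6).

## VI. Appendix

To derive (9), identify the plane with $\mathbb C$. Let $p_o$ be the center of the disc and $\varphi$ its rotation angle. The tip centers are $p_j=p_o+\ell e^{i\beta_j}$. Since the tips do not rotate, no slip gives $\ell\dot\beta_j=a\dot\varphi$. The contacts therefore remain equally spaced, with $\beta_j=\beta+2\pi j/n$.

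Let $U_j$ be the held force on tip $j$, and let $(-f_{n,j}+if_{t,j})e^{i\beta_j}$ be the force that this tip exerts on the disc. Then

$$
m_f\big(\ddot p_o+\ell(i\ddot\beta-\dot\beta^2)e^{i\beta_j}\big)=U_j+(f_{n,j}-if_{t,j})e^{i\beta_j}.
$$

Define $F$ and $\psi$ by

$$
\sum_jU_je^{-2\pi ij/n}=-Fe^{i\psi}.
$$

Multiply the $j$th equation by $e^{-i\beta_j}$ and sum over $j$. The term in $\ddot p_o$ cancels because $\sum_je^{-i\beta_j}=0$. The real and imaginary parts give

$$
f_n=F\cos(\beta-\psi)-nm_f\ell\dot\beta^2,\qquad nm_f\ell\ddot\beta=F\sin(\beta-\psi)-f_t .
$$

Combining these with the disc equation $(I_o/a^2)\ell\ddot\beta=f_t+d$ yields (9). The derivation allows arbitrary inputs and arbitrary motion of the center. Summing the individual friction inequalities gives $|f_t|\le\mu f_n$.

For the symmetric inputs $U_j=-(F/n)e^{i(\psi+2\pi j/n)}$, the net applied force is zero. A center initially at rest then stays at rest, and each contact carries the force components $f_n/n$ and $f_t/n$. In that case the summed inequality is equivalent to no slip at every contact.
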